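# The Filtered Ridgelet Prior: Exact Error of Gaussian Process Approximation by Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridgelet prior of Matsubara, Oates and Briol makes a shallow Bayesian neural network approximate a prescribed Gaussian process. With $N$ hidden units in dimension $d$, their error bound is at best of order $N^{-1/(4d+8)}$. We keep their Gaussian hidden layer and their error criterion, and change the conditional Gaussian law of the output weights. For a class of activations that includes tanh, the logistic function and the Gaussian, the error becomes $O(N^{-s/d})$ when the process has $s$ mean-square derivatives, which is optimal. For stationary processes of Matérn type we determine the leading constant, with matching upper and lower bounds. It is an explicit integral involving the domain and the law of the hidden units, and the formula holds for general laws. On an interval, for example, the best-tuned Gaussian hidden layer in our bandwidth range needs asymptotically $\pi$ units per term of the Karhunen–Loève expansion. The main tool is a sampling theorem, valid up to the critical density, for neurons whose directions, offsets and widths are all random.

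**Keywords:** Bayesian neural networks, Gaussian processes, Karhunen–Loève expansion, random features, ridgelet prior

## 1. Introduction

The prior of a Bayesian neural network (BNN) is placed on its weights, whereas a user's knowledge usually concerns its output. Matsubara et al. (2021) addressed this by letting the user choose a Gaussian process (GP) and constructing a weight prior that approximates it. Their main theorem is a finite-width error bound. It decays slowly, and their experiments use thousands of hidden units for one-dimensional problems. This paper asks how many units are really needed.

Related work is of two kinds. The first quantifies the convergence of wide networks with independent weights to a GP (Neal, 1995; Eldan et al., 2021). There the architecture dictates the covariance. The second concerns approximation of smooth functions by a hidden layer that is fixed in advance. It gives the optimal order for designed hidden layers, and the optimal order up to a logarithm for random layers whose weights all have the same length (Mhaskar, 1996; Fu and Wang, 2026). These results do not identify the leading constant, so they cannot compare two laws for the hidden units that have the same rate.

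We introduce the *filtered ridgelet prior* and prove the following.

- **Exact Error for a General Hidden Layer:** For Matérn-type processes of smoothness $\nu$, the best attainable error is asymptotic to $C_*N^{-\nu/d}$. The constant $C_*$ is an explicit functional of the law of the hidden units. The Gaussian law of the ridgelet prior is a special case.
- **Optimal Order:** For all the processes considered by Matsubara et al. (2021), the rate improves from $N^{-1/(4d+8)}$ to $N^{-1/d}$, with no logarithmic factor. Smoother processes have correspondingly faster rates.
- **Design of the Hidden Layer:** The formula gives the exact cost of using independent Gaussian weights and biases. It also identifies laws that come arbitrarily close to the Karhunen–Loève error.

Our class of activations is narrower than that of Matsubara et al. (2021). It contains the three bounded activations that they tabulate, but not every bounded Lipschitz activation, and not ReLU.

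Section 2 recalls earlier results and Section 3 defines the prior. Section 4 states the theory, Section 5 evaluates the constant in examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1 The Ridgelet Prior and its Error

Consider networks
$$F(x)=\sum_{i=1}^N v_i\phi_i(x),\qquad \phi_i(x)=\phi(w_i\cdot x+b_i),$$
on a set $\mathcal X\subset(-S,S)^d$. Let $f\sim\mathcal{GP}(m,k)$ be defined on $\mathbb R^d$ and independent of the hidden layer $\{w_i,b_i\}$. The error criterion of Matsubara et al. (2021) is
$$\mathcal E(F)=\sup_{x\in\mathcal X}\ \mathbb E\big[(f(x)-F(x))^2\,\big|\,\{w_i,b_i\}_{i=1}^N\big]^{1/2}.$$

Take a grid $x_1,\dots,x_D$ in $[-S,S]^d$ and a matrix $\Psi\in\mathbb R^{N\times D}$ depending on the hidden layer. Put
$$If=\sum_{i=1}^N\Big(\sum_{j=1}^D\Psi_{ij}f(x_j)\Big)\phi_i. \tag{1}$$
Given the hidden layer, the output weights of $If$ have law $\mathcal N(\Psi\mathbf m,\Psi\mathbf k\Psi^\top)$, where $\mathbf m_j=m(x_j)$ and $\mathbf k_{jl}=k(x_j,x_l)$.

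The ridgelet prior draws $w_i\sim\mathcal N(0,\sigma_w^2I_d)$ and $b_i\sim\mathcal N(0,\sigma_b^2)$ independently, and obtains $\Psi$ by discretising the ridgelet transform. Define
$$M_s(m,k)=\max_{|\alpha|\le s}\sup|\partial^\alpha m|+\Big(\max_{|\alpha|,|\beta|\le s}\sup|\partial_x^\alpha\partial_y^\beta k|\Big)^{1/2},$$
with suprema over $[-S,S]^d$. Theorem 1 of Matsubara et al. (2021) states that, with probability at least $1-\delta$,
$$\mathcal E(If)\le CM_1(m,k)\Big\{\frac1{\sigma_w}+\frac{\sigma_w^d(\sigma_w+1)}{\sigma_b}+\frac{\sigma_b\sigma_w^d(\sigma_w+1)}{D^{1/d}}+\frac{\sigma_b\sigma_w^d(\sigma_w+\sqrt{\log\delta^{-1}})}{\sqrt N}\Big\}.$$
Optimising the right side over $\sigma_w,\sigma_b$ and $D$ gives order $N^{-1/(4d+8)}$.

### 2.2 Approximation with a Prescribed or Random Hidden Layer

The order $N^{-s/d}$ for functions of smoothness $s$ goes back to Mhaskar (1996) and Petrushev (1998). Li et al. (2026) and Bi and Deng (2026) attain it with well-spread deterministic hidden layers. For random layers, Bach (2017) relates the error to the spectrum of an integral operator, and Sonoda et al. (2026) study Monte Carlo discretisation of a Gaussian-weighted ridgelet transform.

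The closest result is Theorem 3 of Fu and Wang (2026). For $d\ge2$ and tanh, logistic or erf units with a common weight length and independent directions and offsets, it gives $L^2$ error $O((N/\log(N/\delta))^{-s/d})$ on the unit ball of $H^s$. As in their work, we take the weights somewhat smaller than the highest frequency to be resolved, and divide by a Fourier transform of the activation.

Their proof uses concentration of a Gram matrix, which costs logarithmic oversampling, as it does for trigonometric polynomials (Gröchenig et al., 2007). An exact constant requires the oversampling factor to tend to one, and Gaussian weights require us to combine neurons of different widths. Lemma 4 does both.

## 3. Methods

From now on, $\mathcal X\subset(-S,S)^d$ is the closure of a nonempty connected open set whose boundary has measure zero. The unit sphere $\mathbb S\subset\mathbb R^d$ carries surface measure, which is counting measure if $d=1$. We put $K=N^{1/d}$.

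### 3.1 The Resolution of a Random Hidden Layer

Write a hidden unit as $(w,b)=\sigma r(\theta,-t)$, where $\sigma>0$ is a common bandwidth, $r>0$ and $\theta\in\mathbb S$. The unit is centred on the hyperplane $\{x:\theta\cdot x=t\}$.

**Assumption 1 (Hidden layer).** The pairs $(w_i,b_i)/\sigma$ are independent with a common density $p$ that does not depend on $N$. The density is even, continuous and positive on $\{w\ne0\}$. The induced density of $(\theta,t)$,
$$p_H(\theta,t)=\int_0^\infty r^dp(r\theta,-rt)\,dr,$$
is finite and continuous.

The hidden layer of the ridgelet prior satisfies this with $\sigma_w=\sigma$ and $\sigma_b=\lambda\sigma$, for any fixed $\lambda>0$. In that case
$$p_H(\theta,t)=\frac{\Gamma(\frac{d+1}2)}{2\pi^{(d+1)/2}}\,\frac{\lambda^d}{(\lambda^2+t^2)^{(d+1)/2}}. \tag{2}$$

Let $L(\theta,t)$ be the $(d-1)$-dimensional volume of $\mathcal X\cap\{\theta\cdot x=t\}$. For $d=1$ this means the number of points. By Fatou's lemma, $L$ is upper semicontinuous. Define the *resolution*
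$$\Omega(\theta,t)=2\pi\Big(\frac{d\,p_H(\theta,t)}{L(\theta,t)}\Big)^{1/d}\in(0,\infty]. \tag{3}$$

Here is an informal explanation of (3). Near $(\theta,t)$, the Radon transform of a function on $\mathcal X$ has its spectrum in a double cone over the section. This is the "bow-tie" of tomography (Rattey and Lindgren, 1981; Stefanov, 2018). Up to frequency $K\omega$ the cone has volume $2LN\omega^d/d$. Counting both orientations, the hidden units provide samples of density $2Np_H$. The critical density of Landau (1967) is $(2\pi)^{-d}$ times the volume of the spectrum, and it equals $2Np_H$ when $\omega=\Omega$.

### 3.2 The Filtered Ridgelet Prior

Let $\mathcal H=\mathbb S\times[-S\sqrt d-1,S\sqrt d+1]$. Call a smooth function $u$ *Gevrey* if $|\partial^\alpha u|\le C^{|\alpha|+1}(\alpha!)^2$ for some $C$ and all $\alpha$. A *filter* is a function
$$\chi(x,\xi)=\chi_0\Big(\frac{|\xi|}{\Omega_0(\theta,\theta\cdot x)}\Big),\qquad\theta=\xi/|\xi|,\qquad \chi(x,0)=1.$$
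Here $\Omega_0$ is an even polynomial in $(\theta,t)$ with $0<\Omega_0<\Omega$ on $\mathcal H$. The function $\chi_0:[0,\infty)\to[0,1]$ is Gevrey, equals one near zero, and vanishes on $[1,\infty)$. A small constant is always a valid choice of $\Omega_0$.

**Definition 1 (Filtered ridgelet prior).** Fix a filter $\chi$, a mesh $\Delta>0$ and a penalty $\tau>0$. Let $\{x_j\}_{j=1}^D=\Delta\mathbb Z^d\cap[-S,S]^d$, and define the real functions
$$h_j(x)=\Big(\frac\Delta{2\pi}\Big)^d\int\chi(x,\xi/K)\,e^{\mathrm i\xi\cdot(x-x_j)}\,d\xi .$$
Draw the hidden layer as in Assumption 1. Let column $j$ of $\Psi$ be the unique minimiser over $v\in\mathbb R^N$ of
$$\sup_{\mathcal X}\Big|h_j-\sum_iv_i\phi_i\Big|^2+\tau^2|v|^2 .$$
Then draw the output weights from $\mathcal N(\Psi\mathbf m,\Psi\mathbf k\Psi^\top)$.

**Remark 1.** The matrix $\Psi$ depends neither on the GP nor on any data. Unlike the matrix of the ridgelet prior, it is defined by convex minimisation and has no closed form. Below, $I$ denotes the operator (1) with this $\Psi$.

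## 4. Theoretical Assessment

**Notation:** We use $\widehat u(\xi)=\int u(x)e^{-\mathrm i\xi\cdot x}dx$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $|\cdot|_1$ denotes the $\ell^1$ norm.

### 4.1 Regularity of the Activation Function

**Assumption 2 (Activation function).** For some $q\in\{0,1\}$, the function $g=\phi^{(q)}$ is continuous and even, and:

1. $|g(y)|\le Ce^{-c|y|}$ for some $C,c>0$;
2. $\widehat g$ extends to a bounded, zero-free holomorphic function on $\{|\operatorname{Im}\omega|<c(1+|\operatorname{Re}\omega|)\}$ for some $c>0$;
3. $\log|\widehat g(\omega)|\sim-\kappa|\omega|^\gamma$ as $\omega\to\pm\infty$, for some $\kappa>0$ and $\gamma\ge1$.

The following activations satisfy the assumption.

| $\phi(y)$ | $q$ | $\widehat g(\omega)$ | $\kappa$ | $\gamma$ |
|---|---|---|---|---|
| $\tanh y$ | 1 | $\pi\omega/\sinh(\pi\omega/2)$ | $\pi/2$ | 1 |
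| $(1+e^{-y})^{-1}$ | 1 | $\pi\omega/\sinh(\pi\omega)$ | $\pi$ | 1 |
| $e^{-y^2/2}$ | 0 | $\sqrt{2\pi}\,e^{-\omega^2/2}$ | $1/2$ | 2 |
| $\operatorname{erf}y$ | 1 | $2e^{-\omega^2/4}$ | $1/4$ | 2 |

The bandwidth enters the analysis through $T=\kappa(K/\sigma)^\gamma$. We work in the range
$$N\ge2,\qquad C\log N\le T\le K^{1/6}. \tag{4}$$
For any $C$, the choice $\sigma=N^{1/d}/(\log N)^2$ satisfies (4) once $N$ is large.

### 4.2 Exact Error of the Filtered Ridgelet Prior

Say that $f$ is of *Matérn type* with smoothness $\nu>0$ if $m=0$ and $k(x,y)=\int e^{\mathrm i\xi\cdot(x-y)}\rho(\xi)\,d\xi$, where $\rho\ge0$ is even and integrable and
$$|\xi|^{2\nu+d}\rho(\xi)-a(\xi/|\xi|)\to0\qquad(|\xi|\to\infty)$$
for a continuous positive function $a$ on $\mathbb S$. This includes all isotropic and geometrically anisotropic Matérn kernels. Define
$$V(x)=\frac1{2\nu}\int_{\mathbb S}\frac{a(\theta)}{\Omega(\theta,\theta\cdot x)^{2\nu}}\,d\theta,\qquad C_*=\sup_{x\in\mathcal X}V(x)^{1/2}. \tag{5}$$

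**Theorem 1.** *Let Assumptions 1 and 2 hold. For each statement below there are $B,C,c>0$ such that it holds with probability at least $1-e^{-cT}$ over the hidden layer, whenever (4) holds, $\Delta\le c/K$ and $\tau=e^{-BT}$. The constants depend only on $\phi,p,\mathcal X,S$ and the objects fixed in the statement.*

*(a) Fix a filter and an integer $s\ge1$. Simultaneously for all $m\in C^s$ and all covariance functions $k\in C^{s\times s}$,*
$$\mathcal E(If)\le C\,M_s(m,k)\,N^{-s/d}.$$

*(b) Fix $\epsilon\in(0,1)$ and a process of Matérn type. For a suitable filter, which does not depend on $N$,*
$$\mathcal E(If)\le(1+\epsilon)\,C_*\,N^{-\nu/d}.$$

*(c) Fix $\epsilon\in(0,1)$ and a process of Matérn type. Let $F=\sum_iv_i\phi_i$ have arbitrary random output weights, which may depend on $f$, subject to $\mathbb E[\,|v|_1^2\mid\{w_i,b_i\}]\le e^{\sqrt\sigma}$. Then*
$$\mathcal E(F)\ge(1-\epsilon)\,C_*\,N^{-\nu/d}.$$

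*In (a) and (b) we also have $\sum_{i,j}|\Psi_{ij}|\le e^{BT}$. In particular, the network in (b) satisfies the restriction in (c).*

*Proof.* See Appendix A.4. ∎

**Remark 2.** Take $\sigma=N^{1/d}/(\log N)^2$. By the Borel–Cantelli lemma, $N^{\nu/d}\inf_F\mathcal E(F)\to C_*$ almost surely, where the infimum is over the networks in (c). Thus non-Gaussian output weights cannot improve the constant.

**Remark 3.** A grid of $D=O(N)$ points suffices. If $T$ is a large multiple of $\log N$, the entries of $\Psi$ are polynomially bounded in $N$. Part (a) extends to every compact subset of $(-S,S)^d$, by enclosing it in a smaller cube.

### 4.3 Comparison with the Karhunen–Loève Expansion

Let $\Omega_{\rm KL}(\theta)$ be the multiple of $a(\theta)^{1/(2\nu+d)}$ for which $|\mathcal X|\int_{\mathbb S}\Omega_{\rm KL}^d=d(2\pi)^d$. Put
$$C_{\rm KL}^2=\frac1{2\nu}\int_{\mathbb S}a\,\Omega_{\rm KL}^{-2\nu}.$$

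**Proposition 1.** *In (a) and (b), let $\phi_1,\dots,\phi_N$ be arbitrary continuous functions independent of $f$, and let $F$ be any random element of their span.*

*(a) For each $s$ and $N$ there is a smooth nonzero covariance function for which $\mathcal E(F)\ge cM_s(0,k)N^{-s/d}$, with $c>0$ independent of $N$.*

*(b) For a process of Matérn type, $\mathcal E(F)\ge(1-o(1))C_{\rm KL}N^{-\nu/d}$.*

*(c) The infimum of $C_*$ over the laws in Assumption 1 equals $C_{\rm KL}$.*

*Proof.* See Appendix A.5. ∎

The lower bounds (a) and (b) are classical in substance. The constant $C_{\rm KL}$ describes the spatially averaged error of the truncated Karhunen–Loève expansion (Widom, 1963), and our proof follows an argument of Li and Yau (1983). Part (a) shows that the order in Theorem 1(a) cannot be improved by any choice of activation, bandwidth or hidden layer independent of $f$.

## 5. Examples

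The ratio $(C_*/C_{\rm KL})^{d/\nu}$ is the asymptotic number of hidden units needed per Karhunen–Loève term. We call it the *overhead*.

**An Interval:** Let $\mathcal X=[-1,1]$, with the Gaussian hidden layer (2). Then $\Omega=\lambda/(\lambda^2+t^2)$ for $|t|\le1$, and $\Omega_{\rm KL}=\pi/2$. For every $\nu$ the overhead is
$$\frac\pi2\Big(\lambda+\frac1\lambda\Big).$$
Its minimum is $\pi$, attained when $\sigma_b/\sigma_w$ equals the half-length of the interval.

**A Ball:** Let $\mathcal X$ be the unit ball, with volume $\beta_d$, and let $d\ge2$. Take $a$ constant and use (2) with $\lambda^2=(d+1)/(d-1)$. Then $\Omega^{-d}$ is proportional to $(1-t^2)^{(d-1)/2}(\lambda^2+t^2)^{(d+1)/2}$, which is largest at $t=0$. Hence $V$ is largest at the centre, and the overhead is
$$\frac{2\pi\beta_{d-1}^2}{d\beta_d^2}\sqrt{\frac{d+1}{d-1}}.$$
This is about $2.21$ for $d=2$ and $1.67$ for $d=3$, and it tends to one as $d\to\infty$.

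**Dependent Biases:** For constant $a$ and any $\mathcal X$, keep the Gaussian weights and set $b_i=-w_i\cdot y_i$, with $y_i$ nearly uniform on $\mathcal X$. Biases of this form appear in Igelnik and Pao (1995). Appendix A.5 shows that they bring the overhead arbitrarily close to one.

## 6. Conclusion

A random hidden layer resolves the frequencies below $N^{1/d}\Omega$, and the best achievable mean-square error is asymptotically the variance of the GP above that level. The law of the weight lengths has no effect on the leading term, except through the law of the hyperplanes.

The width from which our estimates apply is not explicit and may be large, and we have not tested the prior numerically. Several questions remain:

- What is the exact constant for activations such as ReLU, whose Fourier transforms decay polynomially?
- Can a bandwidth outside (4), or output weights larger than those allowed in Theorem 1(c), reduce the overhead of a Gaussian layer?
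- Is there a counterpart of (3) for several hidden layers?

## Appendix A. Proofs

Constants $C,c>0$ may change from line to line. Put $A=K/\sigma$, so that $T=\kappa A^\gamma$. By enlarging the constant in (4) we may assume that $T$ and $N$ are large. We then have $A\le CT$ and $\sigma\ge cT^5$. By Assumption 2,
$$\log|\widehat g(A\omega)|=-T|\omega|^\gamma+o(T)\quad\text{uniformly for }\omega\text{ in bounded subsets of }\mathbb R. \tag{6}$$

We use three standard facts about Gevrey functions (Rodino, 1993, Chapter 1):

- Gevrey cutoffs and partitions of unity exist.
- The class is closed under products and under composition with real-analytic maps.
- A compactly supported Gevrey function satisfies $|\widehat u(\xi)|\le Ce^{-c\sqrt{|\xi|}}$.

The last two facts hold with uniform constants for families with uniform bounds.

### A.1 Technical Lemmas

The first lemma applies the leading-coefficient bound for the Mahler measure (Mahler, 1962).

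**Lemma 1.** *Let $\zeta^1,\dots,\zeta^\ell\in(2\pi/n)\mathbb Z^d$ be distinct, and let $z_1,\dots,z_\ell$ be independent and uniform on $[-n/2,n/2]^d$. For any complex numbers $m_{ij}$,*
$$\mathbb E\log\big|\det\big(m_{ij}e^{\mathrm i\zeta^j\cdot z_i}\big)\big|\ge\sum_j\log|m_{jj}|.$$

*Proof.* Let $P$ be a trigonometric polynomial. Jensen's formula, applied one variable at a time, shows that the mean of $\log|P|$ is at least the logarithm of the modulus of its coefficient at the lexicographically largest frequency.

Let $\zeta^j$ be the largest of the given frequencies, and view the determinant as a function of $z_j$. Its coefficient at $\zeta^j$ is $m_{jj}$ times the minor with row and column $j$ removed. Integrate over $z_j$ and use induction. ∎

**Lemma 2.** *Let $T,M,\eta>0$. Let $h$ be holomorphic near the closed unit polydisc of $\mathbb C^l$, with $|h|\le e^{MT}$ on the polydisc and $|h(0)|\ge1$. Then*
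$$\big|\{x\in[-1,1]^l:|h(x)|\ge e^{-\eta T}\}\big|\ge c(l,M,\eta)>0 .$$

*Proof.* Let $l=1$ and call the set $E$. Its measure is positive, and we may assume $|E|<1$. In either half-disc, the harmonic measure at $z$ of the circular arc is at most $C|z|$. That of $E$ is at most
$$\min(1,|E|/|\operatorname{Im}z|)\le(|E|/|\operatorname{Im}z|)^{1/2}.$$
By subharmonicity,
$$T^{-1}\log|h(z)|\le-\eta+(M+\eta)\big(C|z|+(|E|/|\operatorname{Im}z|)^{1/2}\big).$$
Averaging over the circle $|z|=|E|^{1/3}$ gives $0\le-\eta+C(M+\eta)|E|^{1/3}$, as required.

For general $l$, apply this to each variable in turn, with $\eta/l$ and $M+\eta$ in place of $\eta$ and $M$, and use Fubini's theorem. ∎

The next lemma turns a bound in expectation into a bound with high probability, at the price of extra samples. This use of extra samples is known in percolation theory as sprinkling.

**Lemma 3.** *Let $Z$ be a measurable function of finite multisets, with $0\le Z\le a_0$ and $0\le Z(\mathcal S)-Z(\mathcal S\cup\{X\})\le b_0$ for all $\mathcal S$ and $X$. Let $\mathcal S_j$ consist of the first $j$ terms of an i.i.d. sequence $(X_i)$. For $y>0$ and positive integers $M_0,M_1$,*
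$$\mathbb P\big(Z(\mathcal S_{M_0+M_1})\ge\mathbb EZ(\mathcal S_{M_0})+y\big)\le\exp\Big(-\frac{y^2M_1}{2a_0b_0(M_0+M_1)}\Big).$$

*Proof.* Let $j$ range over $M_0<j\le M_0+M_1$, and set
$$\bar Z=\frac1{M_1}\sum_jZ(\mathcal S_j),\qquad D_i=\frac1{M_1}\sum_{j\ge i}\big(Z(\mathcal S_j\setminus\{X_i\})-Z(\mathcal S_j)\big)\in[0,b_0].$$
Write $\mathbb E_i$ for expectation given $X_1,\dots,X_i$, and put $Y_i=\mathbb E_iD_i$. The variable $\bar Z+D_i$ does not depend on $X_i$. Therefore
$$\mathbb E_i\bar Z-\mathbb E_{i-1}\bar Z=\mathbb E_{i-1}Y_i-Y_i .$$

Given $X_1,\dots,X_{i-1}$, the multisets $\mathcal S_j\setminus\{X_i\}$ and $\mathcal S_{j-1}$ have the same law when $j\ge i$. So the sum in $\mathbb E_{i-1}D_i$ telescopes, and $\mathbb E_{i-1}Y_i\le a_0/M_1$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get for $\lambda>0$
$$\mathbb E_{i-1}e^{\lambda(\mathbb E_{i-1}Y_i-Y_i)}\le e^{\lambda^2\mathbb E_{i-1}Y_i^2/2}\le e^{\lambda^2a_0b_0/(2M_1)}.$$
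Chernoff's bound gives the stated tail for $\bar Z-\mathbb E\bar Z$. Finally, $Z(\mathcal S_{M_0+M_1})\le\bar Z\le Z(\mathcal S_{M_0})$. ∎

### A.2 Sampling with Random Positions and Random Widths

Put $n=T^3$, $Q=[-n/2,n/2]^d$ and $Q_\delta=(1-\delta)Q$.

**Lemma 4.** *Fix $R,\omega_1,\epsilon,\eta>0$, numbers $0<r_-<r_*<r_+$, and a continuous positive probability density $p_0$ on $[r_-,r_+]$. For every sufficiently small $\delta>0$ there is $c>0$ such that the following holds for all large $T$.*

*Let $0\in\Lambda\subset(2\pi/n)\mathbb Z^d\cap[-R,R]^d$, and let $\ell$ be the number of $\zeta\in\Lambda$ with $|\zeta_d|\le\omega_1$. For $u\in\mathbb C^\Lambda$ put*
$$P_u(z,r)=\sum_{\zeta\in\Lambda}u_\zeta\,\widehat g(A\zeta_d/r)\,e^{\mathrm i\zeta\cdot z}.$$
*There is a deterministic ball of radius one in $Q_\delta$, with centre $z^*$, that has the following property. Take at least $\ell+\epsilon n^d$ independent samples $(z_i,r_i)$ from $\mathrm{Unif}(Q_\delta)\otimes p_0$. Then, with probability at least $1-e^{-cT}$, for all $u$ and all $|z-z^*|\le1$,*
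$$|P_u(z,r_*)|\le e^{(\eta-(\omega_1/r_+)^\gamma)T}\Big(|u|+e^{(\omega_1/r_-)^\gamma T}\max_i|P_u(z_i,r_i)|\Big). \tag{7}$$

The proof uses a log-determinant, familiar as the information gain in GP design (Krause et al., 2008). We show that $\ell$ samples already bring it close to its largest possible value. If (7) failed, further samples near $z^*$ would increase it too much.

*Proof.* Constants $C$ do not depend on $\delta$, and all estimates are uniform in $\Lambda$.

**Step 1: Matching widths to frequencies.** List the frequencies with $|\zeta_d|\le\omega_1$ as $\zeta^1,\dots,\zeta^\ell$, so that $s_j=|\zeta_d^j|^\gamma$ is nondecreasing. Put $s_{\ell+1}=\omega_1^\gamma$, and let $\bar r_j$ be the $j/\ell$ quantile of $p_0$. Define
$$\beta_j=\sum_{i=j}^\ell\bar r_i^{-\gamma}(s_{i+1}-s_i),\qquad\alpha(r)=\min_{1\le j\le\ell+1}\big(s_jr^{-\gamma}+\beta_j\big).$$
These are Kantorovich potentials for the monotone matching of $s_j$ with $\bar r_j$.

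Consecutive terms in the minimum differ by $(s_{j+1}-s_j)(r^{-\gamma}-\bar r_j^{-\gamma})$. So the minimum is attained at index $j$ when $r=\bar r_j$, and at index $\ell+1$ when $r=r_+$. The function $\alpha$ is nonincreasing and $C$-Lipschitz, and
$$(\omega_1/r_+)^\gamma=\alpha(r_+)\le\alpha(r)\le(\omega_1/r_-)^\gamma .$$
Set $\beta(\zeta^j)=\beta_j$, and $\beta(\zeta)=0$ for the other $\zeta\in\Lambda$. Then
$$\alpha(r)-|\zeta_d/r|^\gamma\le\beta(\zeta),\qquad\text{with equality at }(\zeta,r)=(\zeta^j,\bar r_j). \tag{8}$$

**Step 2: The log-determinant is nearly maximal.** For $X=(z,r)$, define $\mathbf g_X\in\mathbb C^\Lambda$ by $\mathbf g_X^*u=e^{T\alpha(r)}P_u(z,r)$. For a multiset $\mathcal S$ put
$$H(\mathcal S)=\mathrm{Id}+\sum_{X\in\mathcal S}\mathbf g_X\mathbf g_X^*,\qquad\Phi(\mathcal S)=\log\det H(\mathcal S).$$
Adding $X$ increases $\Phi$ by $\log(1+\mathbf g_X^*H(\mathcal S)^{-1}\mathbf g_X)$. This increment lies in $[0,CT]$ and is nonincreasing in $\mathcal S$.

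Let $\Phi_*=2T\sum_j\beta_j$. Hadamard's inequality, (6) and (8) give
$$\Phi(\mathcal S)\le\Phi_*+o(Tn^d)\qquad\text{whenever }\#\mathcal S\le Cn^d. \tag{9}$$

For a lower bound, first take $\ell$ samples with $z_i$ uniform on all of $Q$, labelled in increasing order of $r_i$. By the Cauchy–Binet formula, $\det H$ is at least the squared modulus of the $\ell\times\ell$ minor formed by these samples and the frequencies $\zeta^1,\dots,\zeta^\ell$. Apply Lemma 1 conditionally on the $r_i$, and then use (6) and (8):
$$\mathbb E\Phi\ge\Phi_*-CT\sum_j\mathbb E|r_j-\bar r_j|-o(Tn^d).$$
The sum is $O(\sqrt\ell)$, because $p_0$ is bounded below and the $j$th uniform order statistic is within $O(\ell^{-1/2})$ of $j/\ell$ in mean.

Now resample, uniformly in $Q_\delta$, each $z_i$ that lies outside $Q_\delta$. On average this affects at most $d\delta\ell$ points. Hence the first $\ell$ actual samples, denoted $\mathcal S^0$, satisfy
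$$\mathbb E\Phi(\mathcal S^0)\ge\Phi_*-(C\delta+o(1))Tn^d. \tag{10}$$

**Step 3: A cube in which little can be gained.** Place $J\ge C^{-1}(n/T)^d$ disjoint cubes of side $T$ in $Q_\delta$. Let $M=\lfloor\epsilon T^d/16\rfloor$. For each $j$, let $\mathcal S_j'$ be an independent auxiliary sample of size $M$, with $z$ uniform in cube $j$ and $r\sim p_0$. Define
$$Z_j(\mathcal S)=\mathbb E\,\Phi(\mathcal S\cup\mathcal S_j')-\Phi(\mathcal S),$$
where the expectation is over $\mathcal S'_j$ only. By the properties of the increments, $Z_j$ satisfies the hypotheses of Lemma 3 with $a_0=CT^{d+1}$ and $b_0=CT$.

The sum $\sum_j\mathbb EZ_j(\mathcal S^0\cup\mathcal S_1'\cup\dots\cup\mathcal S_{j-1}')$ telescopes. By (9) and (10) it is at most $C\delta Tn^d$ for large $T$. Fix an index $j$ whose term is at most $C\delta T^{d+1}$. Let $z^*$ be the centre of that cube, and write $Z=Z_j$.

From the remaining actual samples form three batches $\mathcal S^1,\mathcal S^2,\mathcal S^3$, each of size $\lfloor\epsilon n^d/3\rfloor$. Except with probability $Je^{-cT^d}$, a batch has at least $M$ points in every cube. On that event, its first $M$ points in the various cubes have the joint law of the auxiliary samples. Since $Z$ is nonincreasing and bounded by $CT^{d+1}$,
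$$\mathbb EZ(\mathcal S^0\cup\mathcal S^1)\le C\delta T^{d+1}.$$

Put $\mathcal S=\mathcal S^0\cup\mathcal S^1\cup\mathcal S^2$. Lemma 3 with $y=\delta T^{d+1}$ gives $Z(\mathcal S)\le C\delta T^{d+1}$, except with probability $e^{-cT^d}$. Let $X_1,\dots,X_M$ be the first $M$ points of $\mathcal S^3$ in the chosen cube. Given $\mathcal S$, apply the bounded differences inequality (McDiarmid, 1989) to these points. We obtain
$$\Phi(\mathcal S\cup\{X_1,\dots,X_M\})-\Phi(\mathcal S)\le C\delta T^{d+1} \tag{11}$$
with probability at least $1-e^{-cT^d}$.

**Step 4: Failure would force a large gain.** Let $H_i=H(\mathcal S\cup\{X_1,\dots,X_i\})$ and
$$U_i=\max\big\{e^{T\alpha(r_+)}|P_u(z,r_*)|:\ |z-z^*|\le1,\ u^*H_iu\le1\big\}.$$
The sequence $U_i$ is nonincreasing. Suppose $U_i\ge e^{\eta T/2}$, and let $(z_0,u)$ attain the maximum. Then $|u|\le1$. For a small fixed $c_1>0$, the function
$$(y,y')\mapsto e^{T\alpha(r_+)-\eta T/2}\,P_u(z_0+Ty/4,\ r_*+c_1y')$$
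is holomorphic and bounded by $e^{CT}$ on the unit polydisc of $\mathbb C^{d+1}$, by part 2 of Assumption 2. Its modulus at the origin is at least one.

By Lemma 2 and the inequality $\alpha(r)\ge\alpha(r_+)$, we have $|\mathbf g_{X_{i+1}}^*u|\ge e^{\eta T/4}$ with conditional probability at least $c_2$. The constant $c_2>0$ does not depend on $\delta$. On this event the Cauchy–Schwarz inequality gives $\mathbf g_{X_{i+1}}^*H_i^{-1}\mathbf g_{X_{i+1}}\ge e^{\eta T/2}$, so $\Phi$ increases by at least $\eta T/2$.

Call step $i+1$ successful if either $U_i<e^{\eta T/2}$ or $\Phi$ increases by at least $\eta T/2$. Each step is successful with conditional probability at least $c_2$. By Azuma's inequality there are at least $c_2M/2$ successes, except with probability $e^{-cT^d}$.

If in addition $U_M\ge e^{\eta T/2}$, the total increase is at least $c_2\eta MT/4$. This contradicts (11) when $\delta$ is small. Hence $U_M<e^{\eta T/2}$ with the required probability. This implies (7), because
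$$(u^*H_Mu)^{1/2}\le|u|+Cn^{d/2}e^{(\omega_1/r_-)^\gamma T}\max_i|P_u(z_i,r_i)|.\qquad∎$$

### A.3 An Intermediate Reconstruction Result

For a continuous complex function $u$ on $\mathcal X$, define the seminorm
$$\mathfrak d(u)=\min_{v\in\mathbb C^N}\Big\{\sup_{\mathcal X}\Big|u-\sum_iv_i\phi_i\Big|+e^{-BT}|v|_1\Big\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\chi$ be a filter. There are $B,C,c>0$ such that, under (4), with probability at least $1-e^{-cT}$,*
$$\mathfrak d\big(x\mapsto\chi(x,\xi)e^{\mathrm iK\xi\cdot x}\big)\le e^{-cT}\qquad\text{for all }\xi\in\mathbb R^d .$$

We argue by duality. Call a complex measure $\mu$ on $\mathcal X$ *admissible* if its total variation is at most one and $|\int\phi_i\,d\mu|\le e^{-BT}$ for every $i$. We have $\mathfrak d(u)\le\sup|u|$ and $\mathfrak d(\phi_i)\le e^{-BT}$. By the Hahn–Banach theorem, each $u$ therefore satisfies $\mathfrak d(u)=\int u\,d\mu$ for some admissible $\mu$. Put
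$$G_\mu(\theta,t,r)=\int\phi(\sigma r(\theta\cdot x-t))\,d\mu(x).$$

**Lemma 5.** *If $q=1$, assume $\phi(0)=0$. Let $(\theta_0,t_0)\in\mathcal H$ and $0<\omega_0<\Omega(\theta_0,t_0)$. There are a neighbourhood $\mathcal U$ of $(\theta_0,t_0)$ and constants $r_*,\eta,B,C,c>0$ such that, under (4), with probability at least $1-e^{-cT}$, every admissible $\mu$ satisfies*
$$\sup_{(\theta,t)\in\mathcal U}|G_\mu(\theta,t,r_*)|\le e^{-((\omega_0/r_*)^\gamma+\eta)T}.$$

*Proof.* **Step 1: Parameters.** Choose $\omega_1\in(\omega_0,\Omega(\theta_0,t_0))$ and put
$$\ell_0=\tfrac2d(\omega_1/2\pi)^dL(\theta_0,t_0).$$
By (3), $\ell_0<2p_H(\theta_0,t_0)$. Since $p$ is continuous and positive, there are $\epsilon>0$, radii $0<r_-<r_+$ and a continuous positive function $p_1$ on $[r_-,r_+]$ such that
$$\int p_1\ge\ell_0+4\epsilon,\qquad 2r^dp(r\theta,-rt)\ge p_1(r)\quad\text{for all }(\theta,t)\text{ near }(\theta_0,t_0).$$
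Choose $r_*\in(r_-,r_+)$ so that $3\eta:=(\omega_1/r_+)^\gamma-(\omega_0/r_*)^\gamma$ is positive. Set $B=(\omega_1/r_-)^\gamma$ and $\omega_2=r_+(B+2)^{1/\gamma}$.

Use orthonormal coordinates $x=(x',x_d)$ in which $\theta_0=(0,1)$. Define the compact set
$$\Gamma=\{0\}\cup\{\omega(-x',1):(x',t_0)\in\mathcal X,\ |\omega|\le\omega_2\}.$$
Its part with $|\zeta_d|\le\omega_1$ has volume $(2\pi)^d\ell_0$. Let $\Lambda$ consist of the points of $(2\pi/n)\mathbb Z^d$ within distance $\varrho$ of $\Gamma$. Neighbourhoods of a compact set decrease in measure to the set. We can therefore fix $\varrho>0$ so that the count in Lemma 4 satisfies $\ell\le(\ell_0+\epsilon)n^d$ for large $n$.

Take $p_0=p_1/\int p_1$. Fix $\delta$ small enough for Lemma 4, and such that $(1-\delta)^d\int p_1\ge\ell_0+3\epsilon$.

**Step 2: A periodic model.** Let $\theta(y)=(y,\sqrt{1-|y|^2})$. Around a base point $(y_1,t_1)$ near $(0,t_0)$, introduce coordinates $z=(z',z_d)\in Q$ by
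$$\theta=\theta(y_1+z'/K),\qquad t=t_1+z_d/K .$$
We claim that, uniformly over base points in a fixed neighbourhood of $(0,t_0)$, each $\mu$ of total variation at most one satisfies
$$(r/A)^{1-q}G_\mu(\theta,t,r)=P_u(z,r)+O(e^{-BT})\quad\text{on }Q_\delta\times[r_-,r_+], \tag{12}$$
for some $u$ with $|u_\zeta|\le1$. It suffices to prove this for a point mass at $x$ and then integrate.

Put $t_x(z')=K(\theta(y_1+z'/K)\cdot x-t_1)$ and $g_\lambda(y)=\lambda g(\lambda y)$. Let $E_0$ be the Dirac mass at zero and let $E_1=\frac12\operatorname{sgn}$. The left side of (12) is the convolution, in $z_d$, of $g_{r/A}$ with $E_q(t_x(z')-z_d)$.

Let $W$ be a Gevrey function with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $(1-\delta/2)[-\frac12,\frac12]^d$. Replace $E_q(t_x(z')-z_d)$ by the $n$-periodic extension of
$$W(z/n)\,E_q(t_x(z')-z_d).$$
On $Q_\delta$ this changes the convolution by $O(e^{-cn/A})=O(e^{-cT^2})$. The Fourier coefficients $u_\zeta$ of the periodic extension have modulus at most one. Convolution multiplies them by $\widehat g(A\zeta_d/r)$.

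For fixed $z'$, the Fourier coefficients in $z_d$ are also bounded by one. By part 3 of Assumption 2 and the choice of $\omega_2$, the modes with $|\zeta_d|>\omega_2$ contribute $O(e^{-BT})$. It remains to bound $u_\zeta$ when $|\zeta_d|\le\omega_2$ and $\zeta\notin\Lambda$. Choose $C_0$ such that $|t_x(z')-t_x(0)|+|z_d|\le C_0n$ on $Q$. There are two cases.

Suppose $|t_x(0)|>C_0n$. Then $E_q(t_x(z')-z_d)$ is constant on $Q$. Hence $|u_\zeta|\le Ce^{-c\sqrt{n|\zeta|}}$, and $|\zeta|>\varrho$.

Suppose $|t_x(0)|\le C_0n$. Write $t_x(z')=t_x(0)+\xi_x\cdot z'+\tilde t(z')$, where $\xi_x=\nabla t_x(0)$. The function $\tilde t(n\,\cdot)$ is holomorphic on the polydisc of radius two and bounded there by $Cn^2/K\le C$. Substituting $y=t_x(z')-z_d$ gives
$$u_\zeta=n^{-d}\int E_q(y)\,e^{\mathrm i\zeta_d(y-t_x(0))}\int W\Big(\frac{z'}n,\frac{t_x(z')-y}n\Big)e^{-\mathrm i\zeta_d\tilde t(z')}\,e^{-\mathrm i(\zeta'+\zeta_d\xi_x)\cdot z'}\,dz'\,dy .$$
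Only $|y|\le Cn$ contributes. As a function of $z'/n$, the product of the first two factors in the inner integral is uniformly Gevrey with bounded support. Thus
$$|u_\zeta|\le C\exp\big(-c\sqrt{n|\zeta'+\zeta_d\xi_x|}\big).$$
In this case $x$ is within $C_0n/K$ of the base hyperplane, and $\xi_x=x'+O(|y_1|)$. If the neighbourhood is small and $K$ is large, compactness of $\mathcal X$ shows that $\zeta_d(-\xi_x,1)$ is within $\varrho/2$ of $\Gamma$. Since $\zeta\notin\Lambda$, it follows that $|\zeta'+\zeta_d\xi_x|\ge\varrho/2$.

In both cases the moduli of the remaining coefficients sum to $O(n^de^{-c\sqrt n})=O(e^{-BT})$. This proves (12).

**Step 3: The hidden units as samples.** The activation is even or odd, so $|G_\mu(\theta,t,r)|=|G_\mu(-\theta,-t,r)|$. Orient each unit so that $\theta_i\cdot\theta_0\ge0$. We have $d\theta\,dt\ge dz/N$. Hence the density of each $(z_i,r_i)$ on $Q_\delta\times[r_-,r_+]$ is at least $p_1(r)/N$.

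Independent thinning therefore yields a binomial number of independent samples from $\mathrm{Unif}(Q_\delta)\otimes p_0$. The mean number is $|Q_\delta|\int p_1\ge\ell+2\epsilon n^d$. Except with probability $e^{-cn^d}$, there are at least $\ell+\epsilon n^d$ of them.

For admissible $\mu$, (12) gives $|P_u|\le Ce^{-BT}$ at these samples. Lemma 4 and (12) now show that, for $|z-z^*|\le1$,
$$|G_\mu(\theta,t,r_*)|\le CAn^{d/2}e^{(\eta-(\omega_1/r_+)^\gamma)T}\le e^{-((\omega_0/r_*)^\gamma+\eta)T}.$$
The point $z^*$ does not depend on the base point. With $O(N)$ base points, the sets $\{|z-z^*|\le1\}$ cover a fixed neighbourhood $\mathcal U$. A union bound finishes the proof, since $T\ge C\log N$. ∎

**Lemma 6.** *Fix $r_*,\omega_0>0$ and assume (4). Let $\psi$ belong to a family of functions on $\mathbb R$ with uniform Gevrey bounds and uniformly bounded supports. For $|\omega|\le\omega_0$ there is a function $h$, supported in $\operatorname{supp}\psi$, such that*
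$$\sup_y\Big|\psi(y)e^{\mathrm iK\omega y}-\int h(t)\,\phi(\sigma r_*(y-t))\,dt\Big|\le C2^{-T},\qquad\int|h|\le CK^2e^{(\omega_0/r_*)^\gamma T+o(T)}.$$

*Proof.* Put $\sigma_*=\sigma r_*$, $\omega'=A\omega/r_*$ and $R(\lambda)=\widehat g(\omega')/\widehat g(\omega'+\lambda)$. The function $\log(2\sup|\widehat g|/|\widehat g|)$ is positive and harmonic in a fixed strip about the real axis, and its value at $\omega'$ is at most $CT$. By Harnack's inequality, $R$ and $1/R$ are bounded by $C$ on the disc $|\lambda|\le1/T$. By (6), $|1/R|\le e^{CT}$ on the real line.

Let $R_J$ be the Taylor polynomial of $R$ at zero, of degree $J=\lceil T\rceil$. Cauchy's estimates give
$$|R_J/R-1|\le C2^{-T}\quad\text{for }|\lambda|\le1/(2T),\qquad|R_J(\lambda)|\le C(1+T|\lambda|)^J\quad\text{for all }\lambda.$$
Since $\log(1+y)\le\sqrt y$ and $\sigma_*\ge cT^5$, it follows that $|R_J(\lambda/\sigma_*)\widehat\psi(\lambda)|\le Ce^{-c\sqrt{|\lambda|}}$ for large $T$. Define
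$$h_0(t)=\widehat g(\omega')^{-1}e^{\mathrm iK\omega t}\,R_J(-\mathrm i\partial_t/\sigma_*)\psi(t).$$
It is supported in $\operatorname{supp}\psi$, and $|h_0|+|h_0'|\le CK/|\widehat g(\omega')|$.

The Fourier transform of $e^{-\mathrm iK\omega y}(g_{\sigma_*}*h_0)(y)$ is $(R_J/R)(\lambda/\sigma_*)\,\widehat\psi(\lambda)$. Splitting at $|\lambda|=\sigma_*/(2T)\ge cT^4$, we see that it differs from $\widehat\psi$ in $L^1$ by at most $C2^{-T}+e^{CT-cT^2}$. Take $h=\sigma_*^{1-q}h_0^{(q)}$, integrating by parts if $q=1$. The bound on $\int|h|$ follows from (6). ∎

*Proof of Theorem 2.* First suppose $q=1$. Since $\widehat g(0)\ne0$, at least one of the limits $\phi(\pm\infty)$ is nonzero. Except with probability $e^{-cN}$, some unit satisfies $\pm(w_i\cdot x+b_i)\ge\sigma$ throughout $\mathcal X$, with the corresponding sign. That unit is within $Ce^{-c\sigma}$ of a nonzero constant, so every admissible $\mu$ has $|\mu(\mathcal X)|\le Ce^{-BT}$. After increasing $B$ by one, we may therefore replace $\phi$ by $\phi-\phi(0)$. Thus Lemma 5 applies for both values of $q$.

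At each $(\theta_0,t_0)\in\mathcal H$, choose $\omega_0$ strictly between $\Omega_0(\theta_0,t_0)$ and $\Omega(\theta_0,t_0)$. Shrink the neighbourhood from Lemma 5 so that $\Omega_0<\omega_0$ on it. Extract a finite cover, take the largest $B$, and intersect the corresponding events. Let $(\psi_l)$ be a subordinate Gevrey partition of unity on $\mathbb S\times[-S\sqrt d,S\sqrt d]$, supported in $\mathcal H$.

Write $\xi=\omega\theta$ with $\omega\ge0$. Then $\chi(x,\xi)e^{\mathrm iK\xi\cdot x}$ is a finite sum of terms $\psi(\theta\cdot x)e^{\mathrm iK\omega\theta\cdot x}$, where
$$\psi(t)=\psi_l(\theta,t)\,\chi_0(\omega/\Omega_0(\theta,t)).$$
These functions are uniformly Gevrey. Each vanishes identically unless $\omega$ is at most the corresponding $\omega_0$. For admissible $\mu$, Lemmas 5 and 6 give
$$\Big|\int\psi(\theta\cdot x)e^{\mathrm iK\omega\theta\cdot x}d\mu\Big|\le C2^{-T}+\int|h(t)G_\mu(\theta,t,r_*)|\,dt\le C2^{-T}+CK^2e^{-\eta T+o(T)}.$$
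Sum over $l$ and use $T\ge C\log N$. ∎

### A.4 Proof of Theorem 1

Expectations are conditional on the hidden layer, and $\|Y\|_{\mathbb P}=(\mathbb E|Y|^2)^{1/2}$. We work on the event of Theorem 2 for the filter in use.

**Reduction to a filtered sum.** Integrating Theorem 2 over the bounded set of $\xi$ that carries the filter gives $\mathfrak d(h_j)\le C\Delta^dNe^{-cT}$. Since $h_j$ is real, real coefficients attain the minimum. By Definition 1, both $\sup_{\mathcal X}|h_j-\sum_i\Psi_{ij}\phi_i|$ and $\tau|\Psi_{\cdot j}|$ are at most $\mathfrak d(h_j)$. Using $D\Delta^d\le C$ and $T\ge C\log N$, we obtain $\sum_{i,j}|\Psi_{ij}|\le e^{BT}$ and
$$\Big\|If(x)-\sum_jf(x_j)h_j(x)\Big\|_{\mathbb P}\le e^{-cT}\max_j\|f(x_j)\|_{\mathbb P}. \tag{13}$$
Enlarging the constant in (4) makes $e^{-cT}$ smaller than any prescribed power of $1/K$.

Extend the definition of $h_j$ to functions $h_y$, for all $y\in\Delta\mathbb Z^d$. Uniformly in $x\in\mathcal X$, the function $\chi(x,\cdot)$ is smooth with bounded support. Hence $|h_y(x)|\le C_l(\Delta K)^d(1+K|x-y|)^{-l}$ for every $l$, and
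$$\sum_y|h_y(x)|\,|x-y|^s\le C_sK^{-s}\qquad\text{for every }s\ge0. \tag{14}$$
Poisson summation gives
$$\sum_yh_y(x)e^{\mathrm i\xi\cdot y}=\sum_{\xi'\in\xi+(2\pi/\Delta)\mathbb Z^d}\chi(x,\xi'/K)\,e^{\mathrm i\xi'\cdot x}. \tag{15}$$
Take $\Delta\le\pi/(K\max_{\mathcal H}\Omega_0)$. Then at most one term on the right is nonzero. For $|\xi|\le\pi/\Delta$ it can only be the term $\xi'=\xi$.

**Part (a).** Near $\xi=0$, the right side of (15) equals $e^{\mathrm i\xi\cdot x}$. Differentiating at zero shows that $\sum_yh_y(x)P(y)=P(x)$ for every polynomial $P$.

As a map into $L^2(\mathbb P)$, the process $f$ is $C^s$. On the cube, its derivatives up to order $s$ have norm at most $M_s=M_s(m,k)$. Let $P_x$ be its Taylor polynomial of degree $s-1$ at $x\in\mathcal X$. Then
$$\sum_jf(x_j)h_j(x)-f(x)=\sum_{y\in[-S,S]^d}\big(f(y)-P_x(y)\big)h_y(x)-\sum_{y\notin[-S,S]^d}P_x(y)h_y(x).$$
In both sums, the factor multiplying $h_y(x)$ has norm at most $CM_s|x-y|^s$. For the second sum this holds because $\mathcal X$ has positive distance from the complement of the cube. Now (13) and (14) prove (a).

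**Two preliminaries for (b) and (c).** First, $V$ is continuous on $\mathcal X$. For $d=1$ this is immediate. For $d\ge2$, the bounded function $L$ is continuous at every hyperplane that meets $\partial\mathcal X$ in a null set. For any $x$, almost every hyperplane through $x$ has this property, because
$$\int_{\mathbb S}\int_{x+\theta^\perp}1_{\partial\mathcal X}\;d\theta=c_d\int_{\partial\mathcal X}|y-x|^{-1}dy=0 .$$
Dominated convergence gives the continuity of $V$.

Second, $\Omega$ is even, positive and lower semicontinuous on $\mathcal H$. It is therefore the pointwise limit of a strictly increasing sequence of even, positive, continuous functions. By the Stone–Weierstrass theorem we may take these to be polynomials $\Omega_j$, $j\ge1$. Let $\chi_j$ be a filter built from $\Omega_j$, with $\chi_0=1$ on $[0,j/(j+1)]$. Then
$$\chi_j(x,\xi)=1\quad\text{for }|\xi|\le\underline\Omega_j(\theta,\theta\cdot x),\qquad\text{where }\underline\Omega_j=\tfrac j{j+1}\Omega_j\uparrow\Omega .$$
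Define $V_j$ by (5) with $\underline\Omega_j$ in place of $\Omega$. By Dini's theorem, $V_j\to V$ uniformly on $\mathcal X$.

**Part (b).** Use the filter $\chi_j$. By stationarity and (14), extending the sum in (13) to the whole lattice changes it by $O(K^{-\nu-1})$. By (15),
$$\Big\|f(x)-\sum_yf(y)h_y(x)\Big\|_{\mathbb P}^2\le\int(1-\chi_j(x,\xi/K))^2\rho(\xi)\,d\xi+4\int_{|\xi|>\pi/\Delta}\rho(\xi)\,d\xi .$$
In polar coordinates, the first term is at most $(V_j(x)+o(1))K^{-2\nu}$, uniformly in $x$. The second is at most $C\Delta^{2\nu}$. Choose $j$ large, then $K\Delta$ small, and then the constant in (4) large. This proves (b).

The output weights satisfy $\mathbb E|v|_1^2\le e^{2BT}k(0,0)\le e^{\sqrt\sigma}$, since $\sigma\ge cT^5$.

**Part (c).** We show that the resolved frequencies already use nearly all the available dimensions. Let $\|\cdot\|$ be the norm of $L^2(\mathcal X)$. By continuity of $V$, there is a smooth probability density $\varphi$, compactly supported in the interior of $\mathcal X$, with $\int\varphi V\ge(1-\epsilon)C_*^2$. Fix a small $\eta>0$.

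*Counting dimensions.* Let $P_0=\int_{\{L>0\}}p_H$. This is the probability that a unit's hyperplane meets $\mathcal X$, because $L(\theta,\cdot)>0$ on the interior of the interval $\theta\cdot\mathcal X$.

Call a unit *near* if $\min_{\mathcal X}|w_i\cdot x+b_i|<\delta\sigma$. Fix $\delta>0$ so that this has probability at most $P_0+\eta$. Let $\mathcal V$ be the complex span of the constants and the near units, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Except with probability $e^{-cN}$,
$$\dim\mathcal V\le(P_0+2\eta)N .$$
Every other unit is uniformly within $Ce^{-c\delta\sigma}$ of a constant on $\mathcal X$.

By (3) and Fubini's theorem,
$$\frac1{d(2\pi)^d}\int_{\mathcal X}\int_{\mathbb S}\Omega(\theta,\theta\cdot x)^d\,d\theta\,dx=P_0 .$$
We can therefore choose $\chi=\chi_j$ with $(2\pi)^{-d}\int_{\mathcal X}\int\chi\,d\xi\,dx\ge P_0-\eta$. Put
$$e_\xi(x)=e^{\mathrm iK\xi\cdot x},\qquad e_\xi^\flat=\chi(\cdot,\xi)e_\xi,\qquad e_\xi^\sharp=e_\xi-e_\xi^\flat .$$
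Theorem 2 and $\sigma\ge cT^5$ give $\|e_\xi^\flat-\Pi e_\xi^\flat\|\le Ce^{-cT}$. Expanding the square,
$$\|\Pi e_\xi^\sharp\|^2=\|\Pi e_\xi\|^2-\int_{\mathcal X}(2\chi-\chi^2)\,dx+O(e^{-cT}),$$
and the error term vanishes outside a bounded set of $\xi$. By Plancherel's theorem, $(2\pi)^{-d}\int\|\Pi e_\xi\|^2d\xi=\dim\mathcal V/N$. Since $2\chi-\chi^2\ge\chi$, we get for large $T$
$$(2\pi)^{-d}\int\|\Pi e_\xi^\sharp\|^2\,d\xi\le4\eta .$$

*Localising.* The function $e^{\mathrm i\lambda\cdot x}e_\xi^\sharp-e^\sharp_{\xi+\lambda/K}$ has norm $O(|\lambda|/K)$ in $L^2(dx\,d\xi)$. Write $\varphi$ as a Fourier integral and apply Minkowski's inequality. For large $N$ this gives
$$\int\|\Pi(\varphi e_\xi^\sharp)\|^2\,d\xi\le C\eta . \tag{16}$$
From (16) onwards, constants $C$ do not depend on $\eta$.

*The lower bound.* Let $f(x)=\int e^{\mathrm i\xi\cdot x}\,d\mathcal Z(\xi)$ be the spectral representation of $f$. Put $f^\sharp=\int e^\sharp_{\xi/K}\,d\mathcal Z(\xi)$ and $f^\flat=f-f^\sharp$.

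We have $e^\sharp_\xi=0$ for $|\xi|\le\min\underline\Omega_1$. For the other $\xi$, and large $K$, we have $\rho(K\xi)\le C|K\xi|^{-2\nu-d}$. With (16), this gives
$$\mathbb E\|f^\sharp\|^2\le CK^{-2\nu},\qquad\mathbb E\|\Pi(\varphi f^\sharp)\|^2\le C\eta K^{-2\nu}.$$
Moreover $\chi(x,\xi)=0$ for $|\xi|\ge\Omega(\theta,\theta\cdot x)$, so $\mathbb E|f^\sharp(x)|^2\ge(V(x)-o(1))K^{-2\nu}$ uniformly in $x$.

Let $F$ be as in (c). We may assume $\mathcal E(F)\le C_*K^{-\nu}$. Then $h=f^\flat-F=(f-F)-f^\sharp$ satisfies $\mathbb E\|h\|^2\le CK^{-2\nu}$. The estimate on $e^\flat_\xi$ and the restriction on the output weights give
$$\mathbb E\|h-\Pi h\|^2=O\big(e^{-2cT}+e^{\sqrt\sigma-2c\delta\sigma}\big)=o(K^{-2\nu}).$$
Split $h$ into $\Pi h$ and $h-\Pi h$, and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}\mathcal E(F)^2&\ge\mathbb E\int\varphi\,|f^\sharp+h|^2\ \ge\ \mathbb E\int\varphi\,|f^\sharp|^2-2\,\mathbb E|\langle\varphi f^\sharp,h\rangle|\\&\ge\big((1-\epsilon)C_*^2-C\sqrt\eta-o(1)\big)K^{-2\nu}.\end{aligned}$$
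All estimates are uniform in $F$. Choose $\eta$ small and then the constant in (4) large, so that the bracket exceeds $(1-\epsilon)^2C_*^2$. ∎

### A.5 Proof of Proposition 1

Let $u_1,u_2,\dots$ be an orthonormal basis of the span in $L^2(\mathcal X)$, extended by zero. Put $W(\xi)=|\mathcal X|^{-1}\sum_j|\widehat u_j(\xi)|^2$. Bessel's inequality gives $0\le W\le1$, and Plancherel's theorem gives $\int W\le(2\pi)^dN/|\mathcal X|$. The supremum over $\mathcal X$ dominates the average, which is minimised by orthogonal projection. Hence every centred stationary process with spectral density $\rho$ satisfies
$$\mathcal E(F)^2\ge\int(1-W)\rho . \tag{17}$$

**Part (a).** Let $\rho$ be the uniform probability density on the centred ball of volume $2(2\pi)^dN/|\mathcal X|$. Then (17) gives $\mathcal E(F)^2\ge\frac12$, while $M_s(0,k)\le CK^s$.

**Part (b).** The quantity $y=a(\theta)\Omega_{\rm KL}(\theta)^{-2\nu-d}$ does not depend on $\theta$. Put $y_K=yK^{-2\nu-d}$. Since $(1-W)\rho+y_KW\ge\min(\rho,y_K)$, rescaling (17) and applying Fatou's lemma gives
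$$K^{2\nu}\mathcal E(F)^2\ge\int\min\big(a(\xi/|\xi|)|\xi|^{-2\nu-d},\,y\big)\,d\xi-\frac{y(2\pi)^d}{|\mathcal X|}-o(1).$$
The minimum equals $y$ exactly on $\{|\xi|\le\Omega_{\rm KL}(\xi/|\xi|)\}$, which has volume $(2\pi)^d/|\mathcal X|$. So the right side is $C_{\rm KL}^2-o(1)$.

**Part (c).** Part (b) and Theorem 1(b) give $C_*\ge C_{\rm KL}$. For the converse, fix $\epsilon\in(0,1)$ and draw independently:

- a direction $\theta$ with density $|\mathcal X|\Omega_{\rm KL}^d/(d(2\pi)^d)$;
- a length $r$ distributed as the norm of a standard Gaussian vector in $\mathbb R^d$;
- a point $y$ with a positive Schwartz density that is at least $(1-\epsilon)/|\mathcal X|$ on $\mathcal X$.

Set $w=\sigma r\theta$ and $b=-w\cdot y$. Assumption 1 holds, and $w$ is Gaussian when $a$ is constant. We have $p_H\ge(1-\epsilon)L\,\Omega_{\rm KL}^d/(d(2\pi)^d)$. By (3) and (5), $C_*\le(1-\epsilon)^{-\nu/d}C_{\rm KL}$. ∎

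## References

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

R. Bi and W. Deng. Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation. arXiv:2610.09338, 2026.

R. Eldan, D. Mikulincer and T. Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. arXiv:2102.08668, 2021.

Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.

K. Gröchenig, B. M. Pötscher and H. Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781, 2007.

B. Igelnik and Y.-H. Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. *IEEE Transactions on Neural Networks*, 6, 1995.

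A. Krause, A. Singh and C. Guestrin. Near-optimal sensor placements in Gaussian processes: theory, efficient algorithms and empirical studies. *Journal of Machine Learning Research*, 9, 2008.

H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 117, 1967.

J. Li, T. Mao and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

P. Li and S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Communications in Mathematical Physics*, 88, 1983.

K. Mahler. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37, 1962.

T. Matsubara, C. J. Oates and F.-X. Briol. The ridgelet prior: a covariance function approach to prior specification for Bayesian neural networks. *Journal of Machine Learning Research*, 22, 2021. arXiv:2010.08488.

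C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.

R. M. Neal. *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto, 1995.

P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30, 1998.

P. Rattey and A. Lindgren. Sampling the 2-D Radon transform. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 29, 1981.

L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.

P. Stefanov. Semiclassical sampling and discretization of certain linear inverse problems. arXiv:1811.01240, 2018.

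H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109, 1963.
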